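# A ONE-INEQUALITY PROOF OF THE PERFORMANCE GUARANTEE FOR BRANCHED META-ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Branched meta-rollouts train an adaptive policy on short simulated continuations of real histories. Hiraoka et al. (2021) bounded the gap between the resulting return and the true return. Their proof uses a reduction to Markov decision processes, a recursion on visitation probabilities, and three separate estimates. In this paper, we replace these steps with one pointwise inequality between products of probabilities. The argument is self-contained and proves their theorem under the same assumptions. It also shows that the rollout length need not appear in the policy-shift term of the bound.

## 1 INTRODUCTION

Model-based reinforcement learning (RL) saves real samples by training a policy on simulated ones. Since prediction errors accumulate along a simulated trajectory, it is common to start from a recorded state and simulate only a few steps (Sutton, 1991; Janner et al., 2019). Hiraoka et al. (2021) brought this scheme to meta-RL, which they treat as a partially observable Markov decision process (POMDP). Their main result, Theorem 2, bounds the error of the simulated return in terms of the model error, the policy shift and the rollout length.[^1]

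Three distributions are involved: that of the current policy in the real environment, that of the branched rollout, and that of the data. The theorem compares the first two, but the model error is known only under the third. The existing proof therefore estimates two distances to the data distribution, step by step, and adds them. *We instead read off a common lower bound for the first two distributions from their product formulas.* Summing this lower bound gives the estimate we need.

We discuss earlier work in Section 2, fix notation in Section 3, and write down the three distributions in Section 4. Section 5 states the guarantees, and Appendix A.2 contains their complete proofs.

Our contributions are as follows. **1.** We prove the main theorem of Hiraoka et al. using only the definition of total variation and the union bound. **2.** The same argument gives a smaller discrepancy (Theorem 2), in which the coefficient of the model error is optimal. **3.** Their two companion guarantees follow in a few lines each (Theorems 1 and 3). Our theorems are numbered to match theirs.

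[^1]: Equation, lemma and appendix numbers attributed to Hiraoka et al. refer to the manuscript version in which the branched return is defined in Appendix A.7. The proceedings version states the same bound, also as Theorem 2.

## 2 RELATED WORK

Two lines of work are relevant: one concerns the theorem, and the other the technique.

**Guarantees for branched rollouts:** Janner et al. (2019) analysed branched rollouts in Markov decision processes (MDPs). Hiraoka et al. (2021) adapted that analysis to POMDPs and to a mixture of branching times. The setting, the definition of the branched return and the target inequality are theirs. Fan & Ramadge (2020) gave a contraction proof for a different return, in which a second discount factor limits the rollout. All three analyses add up errors through intermediate processes.

**Comparing distributions of trajectories:** The expression of total variation through the overlap of two distributions is classical (Levin & Peres, 2017). Lobel & Parr (2024) track this overlap recursively to obtain a tight simulation lemma for a single policy and a uniform model error. Schulman et al. (2015) compare two policies by a coupling. Lee et al. (2023, Lemma E.1) and Zhu et al. (2026, Appendix D.3) compare whole trajectories of one policy under two models.

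We borrow from the expectation method in cryptography (Hoang & Tessaro, 2016) the idea of bounding a likelihood ratio pointwise and then averaging its deficit. Products of ratios truncated at one also appear in Retrace (Munos et al., 2016). Our step is to use a single such product, built on the data distribution, as a lower bound for both the true and the branched distributions.

## 3 PRELIMINARIES

**Partially observable Markov decision processes:** A history is $h_t=(a_0,o_0,\dots,a_t,o_t)$, and $h_{-1}$ is empty. A meta-policy draws the action $a_t$ from $\pi(\cdot|h_{t-1})$. The observation $o_t$ then has conditional distribution $p(\cdot|h_{t-1},a_t)$. The hidden state $s_t$, which includes the task, enters the return through

$$\bar r(h_t):=\sum_{s_t}p(s_t|h_t)\,r(s_t,a_t).$$

Neither $p$ nor $\bar r$ depends on the meta-policy, because action probabilities cancel in Bayes' rule. Conditioning on $h_t$ gives $\mathbb E[r(s_t,a_t)]=\mathbb E[\bar r(h_t)]$. The discount factor is $\gamma\in[0,1)$. An MDP is the case $o_t=s_t$.

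**Total variation:** Write $z_+=\max(z,0)$. For distributions $\mu$ and $\nu$,[^2]

$$D_{TV}(\mu\|\nu):=\tfrac12\sum|\mu-\nu|=\sum(\mu-\nu)_+=1-\sum\min(\mu,\nu). \tag{1}$$

The equalities hold because $\sum(\mu-\nu)=0$ and $\min(\mu,\nu)=\mu-(\mu-\nu)_+$.

[^2]: Like Hiraoka et al., we write sums. On standard Borel spaces, read them as integrals, and take the factors in Section 4 to be densities with respect to the kernels $(\pi_{\mathcal D}+\pi_\phi)/2$ and $(p+p_\theta)/2$, with $p_\theta:=p$ at time $0$. No assumption on supports is needed.

## 4 FORMULATING BRANCHED META-ROLLOUTS

Let $\pi_{\mathcal D}$ be the data-collection policy, $\pi_\phi$ the current meta-policy, and $p_\theta$ the meta-model. Histories in the data have distribution

$$B_t(h_t):=\prod_{j=0}^{t}\pi_{\mathcal D}(a_j|h_{j-1})\;p(o_j|h_{j-1},a_j). \tag{2}$$

The other two distributions come from replacing factors of this product.

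- The **true distribution** $P_t$ has $\pi_\phi$ in place of $\pi_{\mathcal D}$ at every index $j$.
- The **branched distribution** $Q_{t,\ell}$, for $0\le\ell\le t$, has $\pi_\phi$ in place of $\pi_{\mathcal D}$ and $p_\theta$ in place of $p$ at the last $\ell$ indices. It describes $\ell$ simulated steps from a recorded history $h_{t-\ell}$.[^3]

In $k$-step branched meta-rollouts, with $k\ge1$, a sample at time $t$ may come from any of the last $\min(t,k)$ branching times. Accordingly, let $L_0=0$, and for $t\ge1$ let $L_t$ be uniform on $\{1,\dots,\min(t,k)\}$. The true return and the branched return are

$$J:=\sum_{t\ge0}\gamma^t\,\mathbb E_{P_t}[\bar r],\qquad J_k:=\sum_{t\ge0}\gamma^t\,\mathbb E_{L_t}\mathbb E_{Q_{t,L_t}}[\bar r]. \tag{3}$$

Hiraoka et al. denote these by $\mathbb E_{\pi_\phi,p}[R]$ and $\mathbb E_{(a,h)\sim\mathcal D_{\rm model}}[R]$. Our formula for $J_k$ is their Eqs. 11–15 with histories as states and $\ell=\min(t,k)-i$. A full meta-model-based rollout simulates everything after $h_0$, so its return is $J_{\rm full}:=\sum_{t\ge0}\gamma^t\,\mathbb E_{Q_{t,t}}[\bar r]$.

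As in their theorem, rewards are predicted exactly. On histories that are impossible in the real environment, $p$ and $\bar r$ may be assigned arbitrarily, subject to Definition 3 below.

[^3]: The proceedings version of Hiraoka et al. reveals $o_j$ before $a_j$ is chosen. Our proof applies in that order too. It uses only that the replaced factors lie among $t+1$ policy factors and $\ell$ transition factors.

## 5 PERFORMANCE GUARANTEES OF MODEL-BASED META-RL

The guarantees involve the same three constants as in Hiraoka et al. (2021).

**Definition 1** (Model error). $\epsilon_m:=\sup_{j\ge1}\mathbb E_{B_j}\big[D_{TV}\big(p(\cdot|h_{j-1},a_j)\,\|\,p_\theta(\cdot|h_{j-1},a_j)\big)\big]$.

**Definition 2** (Policy shift). $\epsilon_\pi:=\sup_h D_{TV}\big(\pi_{\mathcal D}(\cdot|h)\,\|\,\pi_\phi(\cdot|h)\big)$. As in their Eq. 20, this includes the choice of the initial action.

**Definition 3** (Reward bound). $r_{\max}$ is a constant with $|\bar r(h)|\le r_{\max}$ for all $h$.

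### 5.1 THE FULL META-MODEL-BASED ROLLOUT CASE

**Theorem 1.** *The return of full meta-model-based rollouts satisfies*

$$|J-J_{\rm full}|\le r_{\max}\,\frac{2\epsilon_\pi+2\gamma\epsilon_m}{(1-\gamma)^2}. \tag{4}$$

After its terms are collected, the discrepancy in Theorem 1 of Hiraoka et al. is this expression with $4\epsilon_\pi$ in place of $2\epsilon_\pi$.

### 5.2 THE BRANCHED META-ROLLOUT CASE

We now state the main result. Put

$$S_k:=\frac{\gamma-k\gamma^k+(k-1)\gamma^{k+1}}{(1-\gamma)^2}+\frac{\gamma^k-\gamma}{\gamma-1}+\frac{\gamma^k}{1-\gamma}(k+1). \tag{5}$$

**Theorem 2.** *For every $k\ge1$, the return of $k$-step branched meta-rollouts satisfies*

$$|J-J_k|\le r_{\max}\left\{\frac{2\epsilon_\pi}{(1-\gamma)^2}+S_k\,\epsilon_m\right\}. \tag{6}$$

*In particular,*

$$J\ge J_k-r_{\max}\left\{\frac{1+\gamma^2}{(1-\gamma)^2}\,2\epsilon_\pi+S_k\,(\epsilon_\pi+\epsilon_m)\right\}. \tag{7}$$

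Eq. 7 is exactly Theorem 2 of Hiraoka et al., and for $o_t=s_t$ it is their Theorem 4. In the stronger Eq. 6, the rollout length affects only the coefficient of the model error. Appendix A.4 shows that this coefficient cannot be lowered.

## 6 CONCLUSION

We proved the guarantee for branched meta-rollouts by writing the true and branched distributions as modifications of one product. Each modification removes a small expected fraction of the data distribution, and what remains is shared by both. A modification made in both distributions is counted only once, which is why the shorter proof also gives the smaller bound.

# A APPENDICES

## A.1 HOW DOES OUR PROOF DIFFER FROM EARLIER ONES?

The only earlier proof of Eq. 7 that we know is that of Hiraoka et al. (2021). The table shows what becomes of each of its parts.

| Their proof | This proof |
|---|---|
| Reduction to an MDP through the value-function lemma of Silver & Veness (2010) (their Lemma 1) | Conditioning the reward on the history |
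| Recursion on marginals, with a switching time and four error parameters (their Lemma 2) | One pointwise inequality (our Eq. 9) |
| Triangle inequalities through the data distribution (their Eqs. 21 and 24) | Not needed |
| Separate estimates for $t=0$, $0<t<k$ and $t\ge k$ (their Eqs. 19–26) | One estimate for all $t$ and $\ell$ |
| Splitting and recombining series (their Eq. 27) | The mean of $L_t$ |

One could also shorten their proof with the two-distribution arguments cited in Section 2. That route first proves a comparison lemma by coupling or telescoping. It then applies the lemma to $(P_t,B_t)$ and to $(B_t,Q_{t,\ell})$, and adds the results to get $(t+1+\ell)\epsilon_\pi+\ell\epsilon_m$. Eq. 9 below replaces the lemma and both applications. It also avoids the extra $\ell\epsilon_\pi$, which is the source of the term $S_k\epsilon_\pi$ in Eq. 7.

## A.2 PROOFS OF THEOREMS 1 AND 2

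Both theorems follow by summing the next estimate over time.

**Lemma 1.** *For $0\le\ell\le t$,*

$$\big|\mathbb E_{P_t}[\bar r]-\mathbb E_{Q_{t,\ell}}[\bar r]\big|\le 2r_{\max}\big\{(t+1)\epsilon_\pi+\ell\,\epsilon_m\big\}. \tag{8}$$

*Proof.* On histories with $B_t(h_t)>0$, define numbers in $[0,1]$ by

$$x_j:=\left(1-\frac{\pi_\phi(a_j|h_{j-1})}{\pi_{\mathcal D}(a_j|h_{j-1})}\right)_+,\qquad y_j:=\left(1-\frac{p_\theta(o_j|h_{j-1},a_j)}{p(o_j|h_{j-1},a_j)}\right)_+,$$

for $0\le j\le t$ and $1\le j\le t$, respectively. By Eq. 1, the mean of $(1-\nu/\mu)_+$ under $\mu$ is $D_{TV}(\mu\|\nu)$. Conditioning on $h_{j-1}$ thus gives $\mathbb E_{B_t}[x_j]\le\epsilon_\pi$, and conditioning on $(h_{j-1},a_j)$ gives $\mathbb E_{B_t}[y_j]\le\epsilon_m$.

Whether or not it is replaced, the $j$-th policy factor in Eq. 2 keeps at least a fraction $1-x_j$ of its value. Likewise, the $j$-th transition factor keeps at least a fraction $1-y_j$, and only the last $\ell$ of these are ever replaced. Hence

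$$\min(P_t,Q_{t,\ell})\;\ge\;B_t\prod_{j=0}^{t}(1-x_j)\prod_{j=t-\ell+1}^{t}(1-y_j)\;\ge\;B_t\Big(1-\sum_{j=0}^{t}x_j-\sum_{j=t-\ell+1}^{t}y_j\Big). \tag{9}$$

The second step is the union bound $\prod_i(1-z_i)\ge1-\sum_i z_i$ for $z_i\in[0,1]$. Summing Eq. 9 over these histories and using Eq. 1, we obtain

$$D_{TV}(P_t\|Q_{t,\ell})=1-\sum\min(P_t,Q_{t,\ell})\le(t+1)\epsilon_\pi+\ell\,\epsilon_m.$$

Finally, the left side of Eq. 8 is at most $r_{\max}\sum|P_t-Q_{t,\ell}|=2r_{\max}D_{TV}(P_t\|Q_{t,\ell})$. $\square$

PROOF OF THEOREM 1:

Take $\ell=t$ in Lemma 1, multiply by $\gamma^t$ and sum. Then use $\sum_{t\ge0}(t+1)\gamma^t=(1-\gamma)^{-2}$ and $\sum_{t\ge0}t\gamma^t=\gamma(1-\gamma)^{-2}$. $\square$

PROOF OF THEOREM 2:

Take $\ell=L_t$ in Lemma 1. By Eq. 3,

$$|J-J_k|\le r_{\max}\sum_{t\ge0}\gamma^t\big\{2(t+1)\epsilon_\pi+2\,\mathbb E[L_t]\,\epsilon_m\big\}.$$

The coefficient of $\epsilon_\pi$ in the sum is $2/(1-\gamma)^2$. Since $L_0=0$ and $2\,\mathbb E[L_t]=\min(t,k)+1$ for $t\ge1$, the coefficient of $\epsilon_m$ is

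$$\sum_{t=1}^{k-1}t\gamma^t+\sum_{t=1}^{k-1}\gamma^t+(k+1)\sum_{t\ge k}\gamma^t.$$

These are, in order, the three terms of $S_k$ in Eq. 5. This proves Eq. 6. Eq. 7 follows because $1\le1+\gamma^2$ and $S_k\epsilon_\pi\ge0$. $\square$

The proofs use $\epsilon_\pi$ only through $\mathbb E_{B_t}[x_j]\le\epsilon_\pi$. Theorems 1 and 2 therefore remain true when the worst-case policy shift is replaced by its average on the data, $\sup_{j\ge0}\mathbb E_{B_j}\big[D_{TV}\big(\pi_{\mathcal D}(\cdot|h_{j-1})\|\pi_\phi(\cdot|h_{j-1})\big)\big]$.

## A.3 THE CASE WHERE THE MODEL ERROR IS MEASURED UNDER THE CURRENT META-POLICY

**Theorem 3.** *Let $\epsilon_{m'}$ bound the quantity in Definition 1 with $P_j$ in place of $B_j$. Then, with $\epsilon_\pi$ as in Definition 2,*

$$|J-J_k|\le r_{\max}\left\{\frac{2\epsilon_\pi}{(1-\gamma)^2}+S_k(\epsilon_{m'}-\epsilon_\pi)\right\}. \tag{10}$$

*Proof.* The distribution $Q_{t,\ell}$ comes from $P_t$ by replacing its first $t+1-\ell$ policy factors and its last $\ell$ transition factors. Repeat the proof of Lemma 1 with $P_t$ in place of $B_t$, with the two policies exchanged in $x_j$, and with $x_j$ included only for $j\le t-\ell$. This gives

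$$D_{TV}(P_t\|Q_{t,\ell})\le(t+1-\ell)\epsilon_\pi+\ell\epsilon_{m'}=(t+1)\epsilon_\pi+\ell(\epsilon_{m'}-\epsilon_\pi).$$

Now sum as in the proof of Theorem 2. $\square$

Theorem 3 of Hiraoka et al. follows, since its discrepancy differs only by a factor $1+\gamma^2$ in the first term.

## A.4 TIGHTNESS OF THE DISCREPANCY IN THEOREM 2

Take two observed states $\pm1$, with $s_0=+1$, reward $s_t$ and $r_{\max}=1$. The state $-1$ is absorbing. From $s_t=+1$, the next state is $-1$ with probability $\beta$ if $a_t=0$, and with probability one if $a_t=1$. Let $\pi_{\mathcal D}$ always choose $0$, and let $\pi_\phi$ choose $1$ independently with probability $\alpha$. The meta-model predicts that the state never changes. Then $\epsilon_\pi=\alpha$ and $\epsilon_m=\beta$.

The event $s_t=+1$ has probability $(1-\alpha)^t(1-\beta)^t$ under $P_t$ and $(1-\beta)^{t-\ell}$ under $Q_{t,\ell}$. The expected rewards thus differ by $2(t\alpha+\ell\beta)+O\big(t^2(\alpha+\beta)^2\big)$. For fixed $\gamma$, summation gives

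$$J_k-J=\frac{2\gamma\,\epsilon_\pi}{(1-\gamma)^2}+S_k\,\epsilon_m+O\big((\epsilon_\pi+\epsilon_m)^2\big).$$

Among bounds linear in $\epsilon_\pi$ and $\epsilon_m$, Eq. 6 therefore has the smallest possible coefficient of $\epsilon_m$. No valid coefficient of $\epsilon_\pi$ is less than $\gamma$ times the one in Eq. 6.
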